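# A SHORT PROOF OF THE RECONSTRUCTION THEOREM FOR $k$-CHAIN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown boolean function of $N$ genes is the AND or the OR of $k$ chain functions on disjoint sets of regulators. An experiment perturbs some genes and reports the function value, and its order is the number of genes perturbed. Gat-Viks, Karp, Shamir, and Sharan bounded the number of experiments of order at most $k+1$ needed for reconstruction by $O(N^k)$ from above and by $\Omega(\binom Nk/k)$ from below. We give a shorter proof, in which one rule for predicting the output of an arbitrary experiment replaces their reconstruction algorithms. We keep their assumptions: experiments are noiseless, $k$ and the wild-type states are known, and all regulators except possibly the outermost one of each chain have wild-type state 1. For $k\ge2$ our scheme uses two rounds and at most $2N^k$ experiments. For $k=1$ the bound is $O(nN)$, where $n$ is the number of regulators, and it cannot be replaced by $O(N)$ unless $n$ is restricted.

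**Key words.** network reconstruction, experimental design, decision lists

**AMS subject classifications.** 06E30, 62K99, 68Q32

## 1. Introduction

We consider the identification of a boolean function from inputs that lie close to a given default input. There are $N$ variables. An experiment flips some of them and reveals the value of the function. We want to determine the function with few experiments, each of which flips few variables.

The question comes from the study of gene regulation. The variables are genes, the default input is the wild type, and a flip is a knockout or an overexpression. For unrestricted functions the number of experiments is exponential in $N$ [1]. Gat-Viks and Shamir [5] proposed the class of *chain functions*, which model a signal relayed through a sequence of activators and repressors. Gat-Viks, Karp, Shamir, and Sharan [4] studied their reconstruction. The final result of that study [4, Theorem 15] concerns $k$ chains feeding one AND or OR gate: $O(N^k)$ experiments of order at most $k+1$ suffice, and $\Omega(\binom Nk/k)$ are necessary.

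Chain functions are nested canalyzing functions (see [2]), and so are decision lists in the sense of Rivest [7]. Query learning has been studied for related classes, including read-once formulas [3] and decision lists with monotone terms [6]. For the theorem above, we know of no proof other than that of Gat-Viks et al.

Their proof first identifies the gate and then splits according to the wild-type output. One case is handled by pairwise comparisons. The other needs three stages: finding the smallest experiments that switch the output, recovering some of the chains by ordering sets of regulators under inclusion, and reducing the remaining chains to the first case.

Here both algorithms are replaced by one criterion (Lemma 3). We fix a single smallest experiment $R$ that turns all inputs of an AND gate on. The criterion expresses the output of *every* experiment through the outputs of small experiments with at most two genes outside $R$. It does not depend on the wild-type output, and it does not require typing the genes, sorting them, or assigning them to chains. For $k\ge 2$ the scheme therefore consists of two lists of experiments, the second determined by $R$ alone.

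Several ingredients come from [4]. Proposition 1 restates its first proposition, Lemma 2 is a streamlined form of its gate test, and the lower bound uses its argument. The set $R$ is one of its "reset combinations," and its Lemma 14 also experiments near such a set. Isolating one subformula by fixing the others is a standard device in learning read-once formulas [3]. Our contribution is Lemma 3 and the resulting scheme. Everything we use is proved below.

Section 2 describes the model. Section 3 proves the theorem. Section 4 comments on the single-chain case, the number of rounds, and the order.

## 2. Chain functions

**Genes and experiments.** There are $N$ genes other than the regulated one, each with a known *wild-type* state, 0 or 1. An *experiment* is a set $X$ of genes. The genes of $X$ are perturbed to the opposite state, and the others keep their wild-type states. (Fixing a gene at its wild-type state has no effect, so we ignore this option.) The *order* of the experiment is $|X|$, and its output is observed without error.

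**Chains.** A *chain* $C$ consists of distinct *regulators* $g_1,\dots,g_m$, $m\ge1$, and control bits $y_1,\dots,y_m$. Its output is $s_1$, where
$$s_{m+1}=1,\qquad s_i=y_i\oplus\bigl(s_{i+1}\wedge state(g_i)\bigr).$$
As in [4], the regulators $g_1,\dots,g_{m-1}$ have wild-type state 1, while the *outermost* regulator $g_m$ may have either state. We write $C$ also for the set of regulators, and $C(X)$ for the output under experiment $X$.

We say that $g_i$ *outranks* $g_j$ if $i<j$. The *leader* of $X$ in $C$ is the gene of $X\cap C$ with the least index. Let $L_C(X)$ be the set consisting of this leader, or the empty set if $X\cap C=\emptyset$.

**PROPOSITION 1.** *The regulators of a chain $C$ can be labeled by bits so that $C(X)$ is the label of the leader whenever $X$ meets $C$. Otherwise $C(X)$ equals the default value $C(\emptyset)$, which is opposite to the label of $g_m$.*

*Proof.* If $g_1,\dots,g_{j-1}$ are unperturbed, where $j\le m$, then $s_1=y_1\oplus\dots\oplus y_{j-1}\oplus s_j$. If $j<m$ and $g_j$ is perturbed, then $s_j=y_j$ regardless of the other genes. For $j=m$ we have $s_m=y_m\oplus state(g_m)$, and perturbing $g_m$ flips this value. ∎

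Thus $C(X)$ depends only on $L_C(X)$. Moreover, a chain can be set to either value by perturbing at most one of its genes, namely by $\emptyset$ or by $\{g_m\}$.

**Combining chains.** A *$k$-chain function* $f$ is the AND or the OR of $k$ pairwise disjoint chains. We assume that $k$ is known, as the bound $k+1$ on the order in [4] also requires. The gate, the chains, and the total number $n$ of regulators are unknown. Flipping $y_1$ complements the output of a chain, so $1-f$ is a $k$-chain function with the other gate.

To *reconstruct* $f$ is to determine $f(X)$ for every $X$. This is the goal set in [4, section 3.2]: it identifies the chains up to differences that no experiment can detect. Section 3.4 makes this explicit.

## 3. Reconstruction of $k$-chain functions

### 3.1. Identifying the gate

Experiments of order at most 2 reveal the gate. It is enough to state the test for $f(\emptyset)=1$, since otherwise we can apply it to $1-f$.

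**LEMMA 2.** *Let $f$ be a $k$-chain function with $k\ge2$ and $f(\emptyset)=1$. Its gate is OR iff there is a set $P$ with $|P|\le1$ such that $f(P\cup\{b\})=1$ for every gene $b$.*

*Proof.* Suppose the gate is OR. Some chain $C$ has default 1. Take another chain $C'$ and a set $P\subseteq C'$ with $|P|\le1$ and $C'(P)=1$. Any gene $b$ lies outside one of these two chains, and that chain has value 1 on $P\cup\{b\}$.

Suppose the gate is AND, and let $|P|\le1$. Some chain is disjoint from $P$. Its default is 1, so its outermost regulator $b$ has label 0, and $f(P\cup\{b\})=0$. ∎

### 3.2. Predicting an arbitrary experiment

Let $f$ be an AND of $k$ chains. Since every chain can be set to 1, some experiment has output 1. Let $R$ be a smallest one, possibly empty. Deleting a gene that is not a leader preserves the output, so

> $R$ consists of regulators, at most one from each chain.

Put
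$$\mathcal E=\{Y:\ |Y|\le k+1,\ |Y\setminus R|\le2\}.$$
Fix an experiment $X$ of any order. A *witness* for a subset $G\subseteq X$ is a set $Y\in\mathcal E$ such that
$$f(Y)=1\qquad\text{and}\qquad G\subseteq Y\subseteq X\cup R.$$
A witness may borrow genes from $R$ to keep chains at 1. The second condition below detects a borrowed gene that conceals a failure of $X$.

**LEMMA 3.** *$f(X)=1$ iff every $G\subseteq X$ with $|G|\le1$ satisfies the following two conditions:*

(i) *$G$ has a witness;*

(ii) *if $f(R\cup G)=1$, then each $a\in R\setminus X$ is absent from some witness for $G$.*

*Proof.* Suppose $f(X)=1$, and fix $G$. For a chain $C$, let
$$Y_C=(R\setminus C)\cup L_C(X)\cup G.$$
Since $|R\setminus C|\le k-1$, we have $Y_C\in\mathcal E$, and clearly $G\subseteq Y_C\subseteq X\cup R$. Inside $C$, the set $Y_C$ has the same leader as $X$, if any, so $C(Y_C)=1$. Outside $C$, it coincides with $R\cup G$. Hence $Y_C$ is a witness whenever all chains other than $C$ have value 1 on $R\cup G$. For (i), choose $C$ so that $G$ meets no other chain. Under the hypothesis of (ii) every $C$ qualifies, and we choose the one containing $a$. Then $a\notin Y_C$.

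Now suppose $f(X)=0$. Choose a chain $C$ with $C(X)=0$, and let $G=L_C(X)$. Assume that (i) holds, and let $Y$ be any witness for $G$. Since $Y\supseteq G$ and $C(Y)=1$, the set $Y$ contains a gene $a\in C$ that outranks every member of $G$. By the choice of $G$ we have $a\notin X$, so $a\in R$. As $R$ has at most one gene in $C$, this same gene $a$ lies in every witness. Also, adding $G$ to $R$ changes no leader, because $G$ is empty or is outranked by $a$. Thus $f(R\cup G)=1$, and (ii) fails. ∎

Since $R\cup G\in\mathcal E$, conditions (i) and (ii) refer only to outputs on $\mathcal E$.

### 3.3. The number of experiments

**THEOREM 4.** *In the model of section 2, let $f$ be a $k$-chain function with an AND or an OR gate and with $n$ regulators among $N$ genes.*

(a) *If $k\ge2$, then $f$ can be reconstructed in two rounds by at most*
$$\sum_{j=0}^k\binom Nj+k\binom N2\ \le\ 2N^k$$
*experiments of order at most $k+1$.*

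(b) *If $k=1$, then $1+N+nN$ experiments of order at most 2 suffice.*

(c) *Any scheme using experiments of order at most $k+1$ needs at least $\bigl(\binom Nk-1\bigr)/(k+1)$ of them in the worst case, even if the gate is known. For $N>k$ this is $\Omega(\binom Nk/k)$.*

*Proof.* (a) In the first round, perform all experiments of order at most $k$. Lemma 2 identifies the gate, and by complementing the outputs if necessary we may assume it is AND. The first round also yields a set $R$, since $|R|\le k$. In the second round, perform the members of $\mathcal E$ of order $k+1$. Each is the union of a $(k-1)$-subset of $R$ and a pair, so there are at most $k\binom N2$ of them. Lemma 3 now gives $f(X)$ for every $X$. The first round has at most $N^k+1$ experiments, and the second has fewer than $N^k$ because $2\le k\le N$.

(b) By complementing, assume $f(\emptyset)=1$. Perform all experiments of order at most 1, and then all pairs containing a gene $g$ with $f(\{g\})=0$. Such a gene is a regulator, so there are at most $nN$ pairs. We have $f(X)=0$ iff some $g\in X$ satisfies $f(\{g\})=0$ and $f(\{g,b\})=0$ for all $b\in X$. Indeed, if $f(X)=0$, the leader is such a gene $g$. If $f(X)=1$, any candidate $g$ fails when $b$ is the leader.

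(c) For a set $T$ of $k$ genes, let $f_T(X)=1$ iff $T\subseteq X$. This is an AND of $k$ one-gene chains. Answer 0 to every experiment. Each answer excludes at most $k+1$ sets $T$, and the scheme cannot stop while two of the $\binom Nk$ sets remain. For an OR gate use the functions $1-f_T$. ∎

### 3.4. Reading off the chains

The proof of the theorem is complete. For a reader who wants the chains themselves, we show how to obtain them from $f$ with no further experiments. Assume the gate is AND, and call a maximal run of equally labeled regulators in a chain a *block*.

Adding a regulator to an experiment can move the output only toward its label. It does so in some experiment: hold the other chains at 1, and give its own chain the opposite value using $\emptyset$ or $\{g_m\}$. Hence $f$ determines the regulators and their labels. Let $M$ be the set of regulators labeled 1.

* The maximal subsets of $M$ with output 0 are the sets $M\setminus C$, where $C$ has default 0. This gives $M\cap C$ for these chains.
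* For a regulator $g$ labeled 0, let $D_g$ be the set of genes of $M$ that outrank $g$ in its chain. Then $M\setminus D_g$ is the largest $Z\subseteq M$ with $f(Z)=1$ and $f(Z\cup\{g\})=0$. (If the chain has default 0, its outermost regulator lies in $M\setminus D_g$ and keeps it at 1.) This gives $D_g$.

The nonempty sets $M\cap C$ and $D_g$ so obtained are nested within a chain and disjoint across chains. They are exactly the unions of the first $i\ge1$ blocks labeled 1 in a chain. They therefore give these blocks in order, and each nonempty $D_g$ locates the block of $g$. What remains undetermined is the order within blocks and the chains of the genes with $D_g=\emptyset$, whose perturbation always forces output 0. These are the two ambiguities left in [4, section 4].

## 4. Concluding remarks

We have reduced the upper bound for several chains to a gate test and one prediction rule. Two examples show that the form of Theorem 4 is forced. In both, all wild-type states are 1, so any sequence of labels can be realized by suitable control bits.

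First, the bound $O(N^k)$ is stated in [4] without excluding $k=1$. In that case it must be read with $n$ bounded, which Theorem 4(b) covers. Indeed, let $N\ge4$, and consider a chain in which $\lfloor N/2\rfloor$ genes labeled 1 outrank the remaining genes, all labeled 0. The order within each block is immaterial, so any two genes $a,b$ from different blocks may be taken to be adjacent. Among experiments of order at most 2, swapping them affects only $\{a,b\}$. Hence $\lfloor N^2/4\rfloor$ experiments are needed. This is the argument of [4, Proposition 6].

Second, neither the order nor the number of rounds can be reduced in general. Let $T\cup\{b,g\}$ be any set of $k+1$ genes. Consider two AND functions that both have $k-1$ one-gene chains on $T$, labeled 1. In the first, the remaining chain is $g$ alone, labeled 0. In the second, it consists of $b$, labeled 1, outranking $g$, labeled 0. The functions differ exactly on the supersets of $T\cup\{b,g\}$. Thus experiments of order at most $k$ do not suffice, and a one-round scheme of order $k+1$ must perform all $\binom N{k+1}$ experiments of that order.

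## REFERENCES

[1] T. Akutsu, S. Kuhara, O. Maruyama, and S. Miyano, *Identification of genetic networks by strategic gene disruptions and gene overexpressions under a boolean model*, Theoret. Comput. Sci., 298 (2003), pp. 235–251.

[2] T. Akutsu, A. A. Melkman, T. Tamura, and M. Yamamoto, *Determining a singleton attractor of a Boolean network with nested canalyzing functions*, J. Comput. Biol., 18 (2011), pp. 1275–1290.

[3] D. Angluin, L. Hellerstein, and M. Karpinski, *Learning read-once formulas with queries*, J. ACM, 40 (1993), pp. 185–210.

[4] I. Gat-Viks, R. M. Karp, R. Shamir, and R. Sharan, *Reconstructing chain functions in genetic networks*, SIAM J. Discrete Math., 20 (2006), pp. 727–740.

[5] I. Gat-Viks and R. Shamir, *Chain functions and scoring functions in genetic networks*, Bioinformatics, 19, Supplement 1 (2003), pp. 108–117.

[6] D. Guijarro, V. Lavín, and V. Raghavan, *Monotone term decision lists*, Theoret. Comput. Sci., 259 (2001), pp. 549–575.

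[7] R. L. Rivest, *Learning decision lists*, Machine Learning, 2 (1987), pp. 229–246.
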